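# GENERAL MULTIPLE SIGMOID NEURAL NETWORK OPERATORS BEYOND BOXES: SHARP CONDITIONS ON THE DOMAIN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Normalized neural network operators induced by general multiple sigmoid functions converge uniformly on boxes. Here we determine how far the box can be replaced by other compact sets in $\mathbb R^N$, $N\ge2$, when the nodes are the lattice points of the set. For arbitrary sigmoids and an arbitrary convex cusp profile, we give a necessary and sufficient condition for convergence on all sets satisfying that interior cusp condition. Only the cone works for all sigmoids. We also characterize the sigmoids that work on every compact set which is the closure of its interior. The hyperbolic tangent does, and so does the error function, but their mixture does not. For densities with power decay we find the critical cusp order and a Jackson type inequality of sharp order. For these densities, on a model domain with one cusp in a rationally independent direction, the critical order is an explicit function of the Diophantine exponent of that direction. The uniform lower bounds hold for any number of layers.

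## 1. INTRODUCTION

Rates of convergence for neural network operators go back to Anastassiou [2]. Sigmoidal operators were developed by Chen and Cao [6] and, on multivariate boxes, by Costarelli and Spigler [8], among others. Coroianu, Costarelli and Kadak [7] related the rate to the tail of the activation. Recent work treats arbitrary measures on a cube [5] and iterates on an interval [1].

Our motivation is Anastassiou's article [4], which builds on [3, Ch. 27]. There each coordinate has its own sigmoid, and no rate of decay is assumed. The operators and their iterates of fixed depth are shown to converge on every box. Their definition makes sense on any compact set with interior points, so one may ask how much of this survives there.

Here we answer that question. Theorem 3.1 is an exact criterion for convergence on all domains with a given interior cusp profile. It shows that the convergence theorem of [4], in its full generality, extends to the cone condition and to no thinner profile. Theorem 3.3 identifies the sigmoids for which no cusp condition is needed. Theorems 3.4 and 3.5 treat power decay.

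For planar cusps of width $t^\beta$ at distance $t$ from the tip, $\beta\ge1$, we obtain the following.

| Activations | Convergence on all domains of class $t^\beta$ |
|---|---|
| tanh, tanh | for every $\beta$ |
| erf, erf | for every $\beta$ |
| tanh, erf | iff $\beta<2$ |
| arctan, arctan | iff $\beta<3/2$ |
| arctan, tanh | iff $\beta=1$ |

The cause of failure is that a product density can be far larger along the axes than along the diagonal. Near the tip of an oblique cusp, distant nodes on an axis may then outweigh all nearby nodes.

Our upper bounds follow the familiar scheme of bounding the denominator from below, as for Shepard and moving least squares approximation under a cone condition [9], [12]. The lattice point count in Section 2.3 is a standard consequence of the flatness theorem. We know of no earlier sharp conditions on the domain for the present operators.

## 2. BASICS

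### 2.1. Neural network background

Throughout, $N\ge2$, and $\|\cdot\|$ is the maximum norm of a vector or the supremum norm of a function. Constants in $\lesssim$ and $\asymp$ may depend on the sigmoids, the domain and fixed parameters. They do not depend on $n$, on the point of evaluation, or on the output coefficients.

As in [4], each $h_i\in C^2(\mathbb R)$, $i=1,\dots,N$, is odd, strictly increasing and strictly concave on $[0,\infty)$, with $h_i(+\infty)=1$. Put

$$\psi_i(t)=\tfrac14\big(h_i(t+1)-h_i(t-1)\big),\qquad Z(x)=\prod_{i=1}^N\psi_i(x_i),\qquad \Psi(t)=\prod_{i=1}^N\psi_i(t).$$

By [4, Section 2.1], $\psi_i$ is even, positive and decreasing on $[0,\infty)$, and $\sum_{k\in\mathbb Z}\psi_i(t-k)=\int\psi_i=1$. Consequently $t\psi_i(t)\le\frac12$, and $t\psi_i(t)\to0$ as $t\to\infty$.

A *domain* is a nonempty compact set $\Omega\subset\mathbb R^N$ equal to the closure of its interior. Connectedness is not required. Its *nodes* are the points $k\in\mathbb Z^N\cap n\Omega$, which exist for all large $n$. For a set $E$ and complex coefficients $u=(u_k)$ define

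$$W_n(E,x)=\sum_{k/n\in E}Z(nx-k),\qquad G_n(u,x)=\frac{\sum_{k/n\in\Omega}u_kZ(nx-k)}{W_n(\Omega,x)},\quad x\in\Omega .$$

The choice $u_k=f(k/n)$ gives the operator $A_nf$. On a box this is the operator of [4]. Every iterate $A_n^rf$, $r\ge1$, has the form $G_n(u)$ with $|u_k|\le\|f\|$, and with $u_k\ge0$ if $f\ge0$.

We say that $A_n$ *converges* on $\Omega$ if $\|A_nf-f\|\to0$ for all $f\in C(\Omega,\mathbb C)$. We say that $A_n$ *fails* on $\Omega$ if some $C^\infty$ function $f$ with $\|f\|=1$ satisfies

$$\limsup_{n\to\infty}\ \inf_{|u_k|\le1}\|G_n(u)-f\|>0 .$$

Failure therefore excludes the convergence of $A_n^{r_n}$ for every choice of depths $r_n\ge1$.

Let $\omega(f,\cdot)$ be the modulus of continuity of $f$ on $\Omega$.

**Lemma 2.1.** *For $\delta>0$ and $x\in\Omega$,*

$$|A_nf(x)-f(x)|\le\omega(f,\delta)+2\|f\|\,\frac{(n\operatorname{diam}\Omega+1)\sum_i\psi_i(n\delta)}{W_n(\Omega,x)}. \tag{1}$$

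*Proof.* The nodes with $\|k-nx\|\le n\delta$ give the first term. For the nodes with $|k_i-nx_i|>n\delta$, there are at most $n\operatorname{diam}\Omega+1$ values of $k_i$, and the sum over the other coordinates is at most $1$. □

### 2.2. Cusps and arrows

**Definition 2.1.** A *profile* is a continuous convex function $g$ on $[0,1]$ with $g(0)=0$ and $0<g(t)\le t$ for $t>0$. A domain $\Omega$ is *of class $g$* if there is $c\in(0,1]$ such that every $x\in\Omega$ has a vector $v$, $\|v\|=1$, with

$$\{y:\|y-x-tv\|\le g(ct)\}\subset\Omega,\qquad 0\le t\le c. \tag{2}$$

For $g(t)=t$ this is the interior cone condition. A domain whose boundary is locally a Hölder graph of exponent $1/\beta$ is of class $t^\beta$.

A profile is strictly increasing and satisfies $g(s)+g(t)\le g(s+t)$. For large $n$ and $L\ge1$ set

$$\rho_n(t)=ng(t/n),\qquad D_n=ng^{-1}(1/n),\qquad J_n(L)=\int_{D_n}^n\rho_n(t)^{N-1}\Psi(Lt)\,dt .$$

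Thus $\rho_n(D_n)=1$ and $1\le D_n=o(n)$. By monotonicity,

$$\Psi\big(L(D_n+1)\big)\le J_n(L)\le n^N\Psi(LD_n). \tag{3}$$

**Lemma 2.2.** *If (2) holds, then for large $n$ and all $x\in\Omega$,*

$$W_n(\Omega,x)\ge\int_{D_n}^{c^2n/2}\rho_n(t)^{N-1}\Psi(4t/c)\,dt .$$

*Proof.* Choose $i$ with $|v_i|=1$. The numbers $s$ with $nx_i+sv_i\in\mathbb Z$ form a progression of step $1$. For such an $s\in[D_n/c,cn]$, the cube with centre $nx+sv$ and radius $\rho_n(cs)\in[1,s]$ lies in $n\Omega$. Its central section perpendicular to the $i$-th axis contains at least $\rho_n(cs)^{N-1}$ nodes, each of weight at least $\Psi(2s)$.

For $\tau\in[D_n/c,cn-1]$, the first term $s\ge\tau$ of the progression satisfies $s\le2\tau$. Hence

$$W_n(\Omega,x)\ge\int_{D_n/c}^{cn-1}\rho_n(c\tau)^{N-1}\Psi(4\tau)\,d\tau .$$

Now substitute $t=c\tau$. □

Our examples are built on one shape.

**Definition 2.2.** Let $\xi=(1,\xi_2,\dots,\xi_N)\in(0,1]^N$, $0<a\le1$ and $0<b\le\frac12\min_i\xi_i$. Put

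$$H=\{y:0\le y_1\le a,\ |y_i-\xi_iy_1|\le g(by_1)\text{ for }i\ge2\},\qquad P=[-a,3a]^N\setminus[-a,a)^N .$$

The domain $x_0+(H\cup P)$ is an *arrow* with vertex $x_0$, direction $\xi$, shaft $x_0+H$ and head $x_0+P$.

**Remark.** An arrow is of class $g$ with $c=ab/4$, and on its shaft one can take $v=\xi$. Indeed, let $y\in H$, $t\le c$ and $\|z-y-t\xi\|\le g(ct)$. Then $z\in[-a,3a]^N$ and $z_1\ge y_1+t/2$. If $z_1>a$, then $z\in P$. Otherwise

$$|z_i-\xi_iz_1|\le g(by_1)+2g(ct)\le g(bz_1),$$

so $z\in H$. The head is a union of boxes with sides at least $2a$, and there an inward vector $v\in\{\pm1\}^N$ works.

Given $x_0$ and $a$, fix a real $C^\infty$ function $f_0$ with $|f_0|\le1$, equal to $-1$ for $\|x-x_0\|\le a/2$ and to $1$ for $\|x-x_0\|\ge a$.

**Lemma 2.3.** *Let $\Omega$ be a domain containing $x_0+P$. Let $an\ge2$, and let $x\in\Omega$ satisfy $\|x-x_0\|\le a/2$. Then*

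$$W_n(x_0+P,x)\gtrsim n\max_i\psi_i(3an). \tag{4}$$

*With $p=W_n(x_0+P,x)/W_n(\Omega,x)$, we also have*

$$A_nf_0(x)-f_0(x)\ge2p,\qquad \inf_{|u_k|\le1}\|G_n(u)-f_0\|\ge Z(0)p. \tag{5}$$

*Proof.* There are at least $an/2$ lattice points with $k_i-nx_{0,i}\in[an,2an]$ and $|k_j-nx_j|\le1$ for $j\ne i$. They are nodes of the head, each of weight at least $\Psi(1)\psi_i(3an)$. This gives (4). The first inequality in (5) follows from $f_0\ge-1$.

Put $\varepsilon=\|G_n(u)-f_0\|$. Since $W_n\le1$, every node $k$ of the head satisfies

$$\varepsilon\ge1-\operatorname{Re}G_n(u,k/n)\ge Z(0)(1-\operatorname{Re}u_k).$$

Therefore $\varepsilon\ge1+\operatorname{Re}G_n(u,x)\ge p\,(2-\varepsilon/Z(0))$. As $p+Z(0)\le2$, we obtain $\varepsilon\ge Z(0)p$. □

**Lemma 2.4.** *Let $\xi=(1,\dots,1)$, $b=1/(16L)$ with $L\ge1$, and $x_0=(\theta,0,\dots,0)$. If $n$ is large and $\operatorname{dist}(n\theta,\mathbb Z)\ge\frac14$, then*

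$$W_n(x_0+H,x_0)\lesssim J_n(L).$$

*Proof.* Let $k$ be a node of the shaft, $z=k-nx_0$ and $t=z_1$. Then $\frac14\le|z_2-z_1|\le\rho_n(bt)$. Hence $\rho_n(4bt)\ge1$, that is, $t\ge D_n/(4b)$.

For each $t$ there are at most $(6\rho_n(bt))^{N-1}$ such nodes, each of weight at most $\Psi(t/2)$. For $s\in[t,t+1]$ we have $\rho_n(bt)\le\rho_n(4bs)$ and $\Psi(t/2)\le\Psi(s/4)$. The total weight is thus at most

$$6^{N-1}\int_{D_n/(4b)}^{n+1}\rho_n(4bs)^{N-1}\Psi(s/4)\,ds\le\frac{6^{N-1}}{4b}J_n(L).\qquad\square$$

### 2.3. Lattice points in thin tubes

Suppose that the coordinates of $\xi$ are linearly independent over $\mathbb Q$. Let $w(\xi)$ be the supremum of all $w$ such that $|\ell\cdot\xi|\le\|\ell\|^{-w}$ for infinitely many $\ell\in\mathbb Z^N$. Put $\eta=1/w(\xi)$, with $1/\infty=0$.

Always $w(\xi)\ge N-1$. Equality holds for almost all $\xi$, and for all such $\xi$ with algebraic coordinates; see [11]. Call $\eta'$ *admissible* if $0\le\eta'<\eta$ or $\eta'=\eta=0$. Define

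$$K(T,r)=\{z:|z_1|\le T,\ |z_i-\xi_iz_1|\le r\text{ for }i\ge2\}.$$

**Lemma 2.5.** *For admissible $\eta'$ there is $C_0$ with the following property. If $T\ge C_0$ and $r\ge C_0T^{-\eta'}$, then every translate of $K(T,r)$ contains $\asymp Tr^{N-1}$ lattice points, uniformly in $T$ and $r$.*

*Proof.* We use Khinchine's flatness theorem, see [10]. It gives a constant $F_N$ such that, for every convex body without lattice points, some function $\ell\cdot z$ with $0\ne\ell\in\mathbb Z^N$ has oscillation at most $F_N$ on the body.

Write $K=K(T,r)$ and $m=\sum_{i\ge2}|\ell_i|$. The oscillation of $\ell\cdot z$ on $\frac12K$ is $T|\ell\cdot\xi|+rm$. We claim that it exceeds $F_N$ when $C_0$ is large. This is clear if $m=0$ or $\eta'=0$. Otherwise $|\ell\cdot\xi|\ge c_0m^{-1/\eta'}$ with $c_0>0$ independent of $\ell$, since $1/\eta'>w(\xi)$. So either $rm>F_N$, or $T|\ell\cdot\xi|\ge c_0(C_0/F_N)^{1/\eta'}>F_N$.

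It follows that $\frac12K+\mathbb Z^N=\mathbb R^N$. Hence $\frac12K$ contains a measurable fundamental domain $Q$ of $\mathbb Z^N$. For every $y$,

$$y+\tfrac12K\ \subset\bigcup_{k\in(y+K)\cap\mathbb Z^N}(k+Q)\ \subset\ y+\tfrac32K .$$

Comparing volumes proves the lemma. □

## 3. MAIN RESULTS

We begin with arbitrary sigmoids.

**Theorem 3.1.** *Let $g$ be a profile, and consider the condition*

$$\lim_{n\to\infty}\frac{n\,\psi_i(n/L)}{J_n(L)}=0\qquad\text{for all }L\ge1,\ i=1,\dots,N. \tag{6}$$

*(i) If (6) holds, then $A_n$ converges on every domain of class $g$.*

*(ii) Otherwise $A_n$ fails on some arrow of class $g$, and at its vertex $A_nf_0(x_0)\not\to f_0(x_0)$.*

*Proof.* (i) Let $c$ be as in (2). Fix $\delta>0$ and take $L\ge\max(4/c^2,1/\delta)$. The part of $J_n(L)$ over $[c^2n/2,n]$ is at most

$$n^N\Psi(n)\le n\psi_1(n)=o(J_n(L)).$$

By Lemma 2.2, $W_n(\Omega,x)\ge\frac12J_n(L)$ for large $n$ and all $x\in\Omega$. Now (1) and (6) give $\limsup\|A_nf-f\|\le\omega(f,\delta)$. Let $\delta\to0$.

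(ii) There are $L$, $i$ and an infinite set of integers $n$ on which $n\psi_i(n/L)\gtrsim J_n(L)$. Each set $\{\theta\in[0,1]:\operatorname{dist}(n\theta,\mathbb Z)\ge\frac14\}$ has measure $\frac12$. So some $\theta$ belongs to it for infinitely many of these $n$.

Take the arrow of Lemma 2.4 with this $\theta$ and $a=1/(3L)$. For those $n$, the shaft has weight $\lesssim J_n(L)$ at $x_0$. By (4), the head has weight $\gtrsim J_n(L)$. Thus $p$ is bounded away from zero, and (5) applies. □

**Corollary 3.2.** *(i) If $g'(0)>0$, then $A_n$ converges on all domains of class $g$, for all sigmoids. If $g'(0)=0$, then for every $h_1$ there is $h_2$ such that $A_n$ fails on some arrow of class $g$, whatever the remaining sigmoids are.*

*(ii) Suppose $-\log\psi_i(t)\asymp t^{p_i}$ as $t\to\infty$, with $p_i>0$, and let $\beta>1$. Then $A_n$ converges on all domains of class $t^\beta$ if and only if*

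$$(1-1/\beta)\max_ip_i<\min_ip_i .$$

*(iii) Let $N=2$, $h_1=\frac2\pi\arctan$ and $h_2=\tanh$. Then $A_n$ converges on all domains of class $g$ if and only if $g^{-1}(t)=o\big(t\log\frac1t\big)$ as $t\to0$.*

*Proof.* (i) If $g'(0)>0$, then $D_n$ is bounded, so (3) implies (6).

If $g'(0)=0$, then $D_n\to\infty$. Choose $n_l$ with $D_{n_1}\ge3$ and $D_{n_{l+1}}\ge D_{n_l}+1$. Any even positive $C^1$ function with integral $2$, strictly decreasing on $[0,\infty)$, can serve as $h_2'$. We may therefore arrange that $h_2'(D_{n_l}-1)\le n_l^{-N}\psi_1(n_l)$. Then (3) gives $J_{n_l}(1)\le\psi_1(n_l)$, which violates (6).

(ii) Here $D_n=n^{1-1/\beta}$. By (3), for large $n$,

$$-\log J_n(L)\asymp(LD_n)^{\max p_i},\qquad -\log\big(n\max_i\psi_i(n/L)\big)\asymp(n/L)^{\min p_i},$$

with constants independent of $L$. The strict inequality therefore implies (6). If it does not hold, then (6) is violated for large $L$.

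(iii) Here $\psi_1(t)\asymp(1+t)^{-2}$ and $\psi_2(t)\asymp e^{-2t}$ for $t\ge0$. Using (3) and $\rho_n(t)\le t$, we get $e^{-3LD_n}\lesssim J_n(L)\lesssim e^{-2LD_n}$. Condition (6) says that $nJ_n(L)\to\infty$ for all $L$. This is equivalent to $D_n=o(\log n)$. □

Next we drop the cusp condition altogether.

**Theorem 3.3.** *The following are equivalent.*

*(i) $A_n$ converges on every domain.*

*(ii) $A_n$ converges on every arrow.*

*(iii) $A_nf\to f$ in $L^1(\Omega)$ for every domain $\Omega$ and every $f\in C(\Omega,\mathbb C)$.*

*(iv) There is $C\ge1$ such that $\psi_i(Ct)\le\psi_j(t)^2$ for all $i,j$ and all large $t$.*

*Proof.* Assume (iv). Iterating it gives $M$ with $\psi_i(Mt)\le\Psi(t)$ for all $i$ and large $t$. Fix a domain $\Omega$ and $\delta>0$. By compactness, $\Omega$ contains finitely many cubes such that every $x\in\Omega$ has one of them entirely within distance $\delta/M$. Hence

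$$W_n(\Omega,x)\gtrsim n^N\Psi(n\delta/M)\ge n^N\max_i\psi_i(n\delta).$$

The last term of (1) is then $O(n^{1-N})$, and (i) follows. Clearly (i) implies (ii) and (iii).

Now assume that (iv) is false. We claim that

$$\limsup_{n\to\infty}\frac{\max_i\psi_i(3n)}{n^{N-1}\Psi(\varepsilon n)}=\infty\qquad\text{for every }\varepsilon\in(0,1]. \tag{7}$$

Suppose not. Put $U(t)=\max_it\psi_i(t)$ and $V(t)=\min_it\psi_i(t)$. Taking $n=\lceil t/\varepsilon\rceil$ and $M=6/\varepsilon$, we get $U(Mt)\le C_1U(t)V(t)$ for large $t$. Since $U(t)\to0$,

$$U(M^2t)\le C_1^3U(t)^2V(t)^2\le V(t)^2,\qquad t\ge t_0 .$$

Iteration gives $U(M^{2m}t)\le2^{-2^m}$ for $t\ge t_0$, so $U(t)\le1/t$ eventually. Then $\psi_j(t)\le t^{-2}$, and hence $V(t)\le\psi_j(t)^{1/2}$. Consequently

$$\psi_i(M^4t)\le U(M^4t)\le V(t)^4\le\psi_j(t)^2 .$$

This is (iv), a contradiction. So (7) holds.

To disprove (ii), choose increasing $n_l$ with $\max_i\psi_i(3n_l)\ge n_l^{N-1}\Psi(n_l/l)$. Let $g$ be the profile with $g'=1/n_l$ on $(\frac1{l+1},\frac1l)$. Then $g(1/l)\le1/n_l$, so $D_{n_l}\ge n_l/l$. By (3), $J_{n_l}(1)\le n_l\max_i\psi_i(n_l)$, and Theorem 3.1(ii) applies.

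To disprove (iii), take $x_0=0$ and $a=1$. Let $S_0\subset(0,\frac12)$ be a compact set of irrationals with positive measure. Put $S=S_0^N$ and $O=((0,\frac12)\setminus S_0)^N$. Let $(y_l)$ be a sequence in $S$ having every point of $S$ as a cluster point.

We choose integers $n_l$ and closed cubes $B_l\subset O$ by induction. Given $B_1,\dots,B_{l-1}$, let $\varepsilon_l\in(0,1]$ be a lower bound for all $|x_i-y_i|$ with $x\in S$ and $y\in\bigcup_{j<l}B_j$. By (7), there is $n_l>n_{l-1}$ with

$$\max_i\psi_i(3n_l)\ge l\,n_l^{N-1}\Psi(\varepsilon_ln_l).$$

Then choose $B_l\subset O$ entirely within distance $1/l$ of $y_l$, and containing no point $k/n_j$ with $k\in\mathbb Z^N$, $j\le l$.

The set $\Omega=P\cup S\cup\bigcup_lB_l$ is a domain. For $n=n_l$, all nodes outside the head come from $B_1,\dots,B_{l-1}$. Their total weight at any $x\in S$ is at most $n^N\Psi(\varepsilon_ln)$. By (4), $p\to1$ uniformly on $S$. Thus $A_{n_l}f_0\to1$ uniformly on $S$, whereas $f_0=-1$ there. □

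From now on we assume power decay:

$$\psi_i(t)\asymp(1+|t|)^{-1-\alpha_i},\qquad\alpha_i>0. \tag{8}$$

For example, $\alpha_i=1$ for $\frac2\pi\arctan t$, and $\alpha_i=2$ for $t/\sqrt{1+t^2}$. Put $\alpha=\min_i\alpha_i$, $\sigma=\sum_i\alpha_i$, and

$$\beta^*(\eta)=1+\frac{\alpha(1+\eta)}{\sigma-\alpha+(N-1)(1+\eta)} .$$

Summing (8) gives

$$W_n(\{y:\|y-x\|\ge t\},x)\lesssim(nt)^{-\alpha},\qquad nt\ge1. \tag{9}$$

**Theorem 3.4.** *Assume (8), let $\beta\ge1$, and set*

$$\kappa=\Big(1-\frac1\beta\Big)\frac{\sigma+N-1}{\alpha},\qquad d_n=n^{\kappa-1}.$$

*(i) If $\beta\ge\beta^*(0)$, then $A_n$ fails on some arrow of class $t^\beta$.*

*(ii) If $\beta<\beta^*(0)$, then $d_n\to0$, and $A_n$ converges on every domain of class $t^\beta$. For large $n$,*

$$\|A_nf-f\|\le C\int_1^\infty\omega(f,td_n)\,\frac{dt}{t^{1+\alpha}}, \tag{10}$$

*with $C$ independent of $f$ and $n$.*

*(iii) If $1<\beta<\beta^*(0)$, there are a domain of class $t^\beta$ and a sequence $n_l\to\infty$ with the following property. For every $0<\gamma\le1$, some $\gamma$-Hölder function $f\ge0$ satisfies, for $n=n_l$ and large $l$,*

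$$\inf_{r\ge1}\|A_n^rf-f\|\ \ge\ \inf_{u_k\ge0}\|G_n(u)-f\|\ \gtrsim\ \begin{cases}d_n^\gamma,&\gamma<\alpha,\\ d_n^\alpha\log(1/d_n),&\gamma=\alpha,\\ d_n^\alpha,&\gamma>\alpha.\end{cases} \tag{11}$$

*These are the orders given by (10). For $\gamma=1$, $f$ can be taken to be $C^\infty$.*

*Proof.* For $g(t)=t^\beta$ we have $D_n=n^{1-1/\beta}$ and $\rho_n(t)=(t/D_n)^\beta$. If $\beta\le\beta^*(0)$, then $\beta(N-1)<\sigma+N-1$. So $J_n(L)$ and the integral in Lemma 2.2 both have order

$$D_n^{1-N-\sigma}=n^{-\kappa\alpha}=(nd_n)^{-\alpha}. \tag{12}$$

(i) At $\beta=\beta^*(0)$ we have $\kappa=1$, so (6) is violated. The arrow given by Theorem 3.1 also belongs to every class with larger $\beta$.

(ii) Here $\kappa<1$. By (9) and (12), the nodes with $\|k/n-x\|\ge2^jd_n$ have normalized weight $\lesssim2^{-j\alpha}$. Hence

$$\|A_nf-f\|\lesssim\omega(f,d_n)+\sum_{j\ge0}2^{-j\alpha}\omega(f,2^{j+1}d_n),$$

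which gives (10). Convergence follows by dominated convergence.

(iii) Relabel the coordinates so that $\alpha_1=\alpha$. Take $\xi=(1,\dots,1)$, $a=1$, $b=1/32$ and $x_0=(\frac12,0,\dots,0)$. Starting from $\tau_1=\frac14$, choose odd $n_l$ with $d_{n_l}\le\tau_l^2$, and put $\tau_{l+1}=1/(4n_l)$. With $e_1=(1,0,\dots,0)$, define

$$I_l=[d_{n_l},\tau_l],\qquad E=\{0\}\cup\bigcup_lI_l,\qquad \Omega=x_0+\Big(P\cup\bigcup_{s\in E}(se_1+H)\Big).$$

The Remark after Definition 2.2 applies to each shifted shaft, so $\Omega$ is of class $t^\beta$.

Let $n=n_l$. Every $s\in E$ satisfies $s\le1/(4n)$ or $s\ge d_n$. Let $z=k-nx_0$ come from a shaft of the first kind. Then $z_1$ is a half-integer in $[0,n]$, and $|z_i-z_1|\ge\frac12$ for $i\ge2$. Therefore

$$|z_i-z_1|\le2|z_i-z_1+ns|\le2\rho_n(bz_1)\le\rho_n(z_1/16).$$

By Lemma 2.4, these nodes have total weight $\lesssim J_n(1)$. All other nodes satisfy $\|z\|\ge nd_n$. So (9) and (12) give $W_n(\Omega,x_0)\lesssim(nd_n)^{-\alpha}$.

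Let $f(x)=\frac12(1-f_0(x))\,|x_1-\frac12|^\gamma$. For $\gamma=1$ the absolute value can be dropped on $\Omega$, so $f$ is smooth. Keeping only the nodes with $z=(z_1,0,\dots,0)$ and $z_1/n\in I_1\cup I_l$, we find

$$A_nf(x_0)\gtrsim d_n^\alpha\int_{I_1\cup I_l}t^{\gamma-1-\alpha}\,dt .$$

Since $\tau_l\ge d_n^{1/2}$, this has the order stated in (11).

It remains to pass to arbitrary $u\ge0$. For each $k$, either $|y-k|$ or $|k-j|$ is at least $|y-j|/2$. So by (8),

$$\sum_{k\in\mathbb Z}\psi_i(y-k)\psi_i(k-j)\le2\psi_i\big(\tfrac{y-j}2\big)\lesssim\psi_i(y-j).$$

Also $W_n(\Omega,k/n)\ge Z(0)$ at every node. Together these give $A_n(G_n(u))\le C\,G_n(u)$ pointwise. Put $\varepsilon=\|G_n(u)-f\|$. As $f(x_0)=0$,

$$A_nf(x_0)\le\varepsilon+C\,G_n(u,x_0)\le(1+C)\varepsilon.\qquad\square$$

Theorem 3.4 concerns the worst domain in a class. For an individual arrow, the threshold depends on the arithmetic of its direction.

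**Theorem 3.5.** *Assume (8). Let $\Omega$ be any arrow with profile $t^\beta$, $\beta>1$, whose direction $\xi$ has rationally independent coordinates. Put $\eta=1/w(\xi)$.*

*(i) If $\beta<\beta^*(\eta)$, then $A_n$ converges on $\Omega$.*

*(ii) If $\beta>\beta^*(\eta)$, then for every $M\ge1$,*

$$\limsup_{n\to\infty}\ \inf_{|u_k|\le M}\|G_n(u)-f_0\|=1=\|f_0\|. \tag{13}$$

*Proof.* Put

$$q(s)=\frac{(\beta-1)\big(\sigma+(N-1)(1+s)\big)}{\beta+s}.$$

The number $q(\eta)-\alpha$ has the sign of $\beta-\beta^*(\eta)$.

(i) Choose an admissible $\eta'$ with $q(\eta')<\alpha$. With $c=ab/4$, let

$$T=C_1n^{(\beta-1)/(\beta+\eta')},\qquad r=n(cT/n)^\beta .$$

Then $T\to\infty$ and $T=o(n)$. The product $rT^{\eta'}$ is a constant, which exceeds $C_0$ if $C_1$ is large.

For $x$ in the shaft, (2) shows that $nx+2T\xi+K(T,r)\subset n\Omega$. This tube lies within distance $4T$ of $nx$. By Lemma 2.5,

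$$W_n(\Omega,x)\gtrsim Tr^{N-1}T^{-N-\sigma}\asymp n^{-q(\eta')} .$$

For $x$ in the head, $W_n(\Omega,x)\ge\Psi(1)$. So for each fixed $\delta$, the last term of (1) is $O(n^{q(\eta')-\alpha})$. This proves (i).

(ii) *Step 1. A point far from all nodes.* Choose $\eta''>\eta$ and an admissible $\eta'$, both so close to $\eta$ that

$$q':=\frac{(\beta-1)\big(\sigma+(N-1)(1+\eta')\big)}{\beta+\eta''}>\alpha .$$

There are infinitely many $\ell\in\mathbb Z^N$ for which $T:=|\ell\cdot\xi|^{-1}$ satisfies $\|\ell\|\le T^{\eta''}$. For each of them put

$$n=\big\lceil C_2T^{(\beta+\eta'')/(\beta-1)}\big\rceil,\qquad r(t)=n(bt/n)^\beta,$$

where $C_2$ is so large that $r(4T)\le T^{-\eta''}/(8N)$. Along this sequence $T\to\infty$ and $T=o(n)$.

Choose $t_0\in[0,T]$ with $\ell\cdot(nx_0+t_0\xi)\in\mathbb Z+\frac12$, and let $x=x_0+t_0\xi/n$. Every node of the shaft has the form $k=nx_0+t\xi+y$, with $0\le t\le an$, $y_1=0$ and $\|y\|\le r(t)$. Since $\ell\cdot k$ is an integer,

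$$\tfrac12\le|t-t_0|/T+N\|\ell\|\,r(t).$$

If $t\le4T$, this forces $|t-t_0|\ge3T/8$, while $\|y\|\le1$. If $t>4T$, then $|k_i-nx_i|\ge\frac34\xi_it-bt\ge\frac14\xi_it$ for all $i$. In both cases

$$Z(nx-k)\lesssim\max(t,T)^{-N-\sigma}.$$

*Step 2. The shaft is negligible.* By Lemma 2.5, for $R\ge T$ the number of shaft nodes with $t\le R$ is $\lesssim R\,(r(R)+R^{-\eta'})^{N-1}$. Sum over $R=2^jT\le2n$, and bound each power of $R$ by its values at $T$ and $2n$. This gives

$$W_n(x_0+H,x)\lesssim\sum_RR^{1-N-\sigma}\big(r(R)^{N-1}+R^{-(N-1)\eta'}\big)\lesssim(n^{-q'}+n^{-\sigma})\log n=o(n^{-\alpha}).$$

On the other hand, $W_n(\Omega,x)\gtrsim n^{-\alpha}$ by (4).

*Step 3. Arbitrary bounded coefficients.* For $m\in\mathbb Z$ put $\pi_i(m)=\psi_i(nx_i-m)$ if $m-nx_{0,i}\in[an,3an]$, and $\pi_i(m)=0$ otherwise. On $\mathbb Z^N$ define

$$\mu(k)=Z(nx-k)\mathbf 1_{n\Omega}(k),\qquad\mu_i(k)=\pi_i(k_i)\prod_{j\ne i}\psi_j(nx_j-k_j).$$

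The functions $\mu$ and $\sum_i\mu_i$ can differ only at shaft nodes, and at points with $|k_j-nx_j|\ge an/2$ for at least two indices $j$. The latter points have total weight $O(n^{-2\alpha})$. Hence $\|\mu-\sum_i\mu_i\|_{\ell^1}=o(n^{-\alpha})$. In particular, $\sum_{i,m}\pi_i(m)=(1+o(1))W_n(\Omega,x)$.

Since $\pi_i$ is monotone on its interval of support and $\max\pi_i\lesssim n^{-1-\alpha}$, convolution on $\mathbb Z$ gives

$$\|\pi_i-\pi_i*\psi_i\|_{\ell^1}\lesssim n^{-\alpha}\sum_{s\in\mathbb Z}\psi_i(s)\min(1,|s|/n)=o(n^{-\alpha}).$$

Let $y^{i,m}$ be the point $x$ with its $i$-th coordinate replaced by $m/n$. It lies in the head whenever $\pi_i(m)\ne0$. The last two $\ell^1$ estimates yield

$$\sum_k\Big|\mu(k)-\sum_{i,m}\pi_i(m)Z(ny^{i,m}-k)\Big|=o(n^{-\alpha}).$$

Test this against the bounded sequence equal to $u_k-1$ at the nodes and to $0$ elsewhere. Uniformly for $|u_k|\le M$,

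$$W_n(\Omega,x)\big(G_n(u,x)-1\big)=\sum_{i,m}\pi_i(m)\,W_n(\Omega,y^{i,m})\big(G_n(u,y^{i,m})-1\big)+o(n^{-\alpha}).$$

Let $\varepsilon=\|G_n(u)-f_0\|$. We have $f_0(x)=-1$, $f_0=1$ on the head, and $W_n\le1$. Dividing by $W_n(\Omega,x)$ gives $2-\varepsilon\le(1+o(1))\varepsilon+o(1)$, so $\varepsilon\ge1-o(1)$. The choice $u=0$ gives $\varepsilon=1$, and (13) follows. □

**Remark.** Let $N=2$ and $h_1=h_2=\frac2\pi\arctan$. If the slope of the arrow has irrationality exponent $\nu$, then $w(\xi)=\nu-1$, and the critical order is

$$\beta^*=\frac{3\nu-1}{2\nu-1}.$$

It equals $5/3$ for almost every slope and, by Roth's theorem, for every algebraic irrational slope. It equals $3/2$ for Liouville slopes.

## 4. CONCLUSION

We have found the exact reach, in terms of interior cusp conditions, of the convergence theorem of [4]. With unrestricted sigmoids it extends to the cone condition and no further. With given sigmoids the limit is (6), and combining two activations can destroy convergence that each has alone. Additional layers do not remove the uniform lower bounds.

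Our results concern nodes inside the domain, so they do not apply to schemes that first extend $f$ to a box. We have not treated unbounded coefficients of arbitrary sign, or the borderline case $\beta=\beta^*(\eta)$ of Theorem 3.5.
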